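# Sharp Stability and Generalization Rates for Eigenfunction-Based Multitask Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Eigenfunction-based multitask learning (EMTL) fits a shared function together with sparse task-specific corrections. For T tasks with n examples each, Tian *et al.* stated a rate of $O(1/\sqrt{nT})$ for the uniform argument stability and the generalization error of the shared function. They obtained $O(1/(nT))$ only when the corrections vanish. We determine the sharp rates when all components are optimized jointly. For a fixed dictionary of eigenfunctions, the uniform argument stability is $O(1/(T\sqrt n))$. Although this order cannot be improved, the variance and the expected generalization error of the shared function are $O(1/(nT))$, even with nonzero corrections. The proof rests on a new variance inequality for the residuals of convex penalized least squares. When the eigenfunctions are recomputed from the perturbed sample, the earlier stability bound fails. We replace it with a bound on the total influence of all tasks, which gives an expected generalization error of $O(\sqrt{\log T}/(T\sqrt n))$. No eigengap, restricted eigenvalue condition, or noise density is assumed, and explicit examples attain each rate.**

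***Index Terms*— Argument stability, eigenfunction-based learning, generalization, Lasso, multitask learning.**

## I. Introduction

Multitask learning pools related data sets so that what they have in common is estimated from all of them. A standard model writes each predictor as a shared function plus a task-specific correction [2]. The EMTL method of Tian *et al.* [1] expands both parts in empirical eigenfunctions of a kernel. It penalizes the shared part quadratically and the corrections by an L1 norm.

The main theorem of [1] asserts that replacing one training example moves the shared function by at most

$$\frac{2M\kappa}{\beta nT}+\sqrt{\frac{4M\Lambda_C\Lambda_\Phi}{\beta nT}},\qquad M=\Lambda_Y+2\Lambda_C\Lambda_\Phi. \tag{1}$$

Here $\beta$ is the weight of the quadratic penalty and $n$ is the smallest task size. The constants $\kappa,\Lambda_Y,\Lambda_C,\Lambda_\Phi$ bound the kernel, labels, coefficients, and features. A generalization rate of $O(1/\sqrt{nT})$ is deduced, and its gap from $O(1/(nT))$ is attributed to the corrections.

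In this paper, we find the sharp rates. They depend on whether the replacement also changes the dictionary of eigenfunctions. Table I lists them with $\beta$, $\kappa$, and $M$ held constant.

TABLE I. RATES FOR THE SHARED FUNCTION

| | Stated in [1] | Fixed dictionary | Recomputed dictionary |
|---|---|---|---|
| Uniform argument stability | $1/\sqrt{nT}$ | $1/(T\sqrt n)$ | No decay |
| Averaged argument stability | – | $1/(nT)$ (martingale) | $1/T$ (mean) |
| Generalization error | $1/\sqrt{nT}$ | $1/(nT)$ | $\sqrt{\log T}/(T\sqrt n)$ |

Our generalization rates hold in expectation. For a fixed dictionary, we also obtain the high-probability deformed bound considered in [1]. The last column shows that (1) is false when the dictionary is recomputed, so some restriction is needed in any uniform bound of this kind.

The main difficulty is the rate $1/(nT)$. The corrections are Lasso estimators and are unstable. As a result, even the best uniform bound is too large by a factor of $\sqrt n$. We recover this factor by writing a weighted sum of residuals as a difference of two optimal values, up to a bounded error, and estimating the martingale increments of that difference.

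Section II discusses earlier work, and Section III describes the method and the assumptions. Section IV proves the upper bounds, Section V gives the matching examples, and Section VI concludes.

## II. Related Work

Bousquet and Elisseeff [4] proved that Tikhonov regularization is uniformly stable. Liu *et al.* [3] introduced argument stability and used martingale inequalities to show that the output of a stable algorithm concentrates. High-probability generalization bounds were sharpened by Feldman and Vondrák [5] and Bousquet *et al.* [6]. Nguyen-Cung and Nguyen [7], [8] removed the remaining logarithm and treated Hilbert-valued statistics. These bounds are linear in the stability constant. With the best constant for EMTL, their stability term is of order $1/(T\sqrt n)$ for a fixed dictionary and does not decay for a recomputed one.

In multitask learning, Audiffren and Kadri [9] and Zhang [10] analyzed the stability of regularized algorithms. Liu *et al.* [11] studied a shared parameter under an assumption on the feature structure. Xu *et al.* [12] showed that the Lasso is not uniformly stable. Local complexity methods give fast rates under variance conditions [13] or for small training error [14]. In particular, deformed bounds of order $1/(nT)$, up to logarithms, can be obtained as in [14]. When the risk is of constant order, that approach bounds the generalization error itself only at the order $1/\sqrt{nT}$.

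The concentration of convex least squares was studied by Chatterjee [15], van de Geer and Wainwright [16], and Kur *et al.* [17]. For a fixed design with Gaussian noise, a variance bound for weighted sums of residuals follows from the Gaussian Poincaré inequality, because the residual map is nonexpansive. Lemma 4 below gives such a bound for arbitrary independent bounded examples, including discrete labels and random inputs.

Several of our tools are classical. Estimating a derivative by a finite difference of a convex value function is familiar from statistical mechanics. The step from conditional variances to exponential moments is Khas'minskii's argument [18]. The counting in Theorem 3 is in the spirit of the leave-one-out bound for support vector machines [19].

## III. Eigenfunction-Based Multitask Learning

### A. Eigenfunctions and Objective

Let $\mathcal H_K$ be a separable reproducing kernel Hilbert space (RKHS) with norm $\|\cdot\|$, and put $K_x=K(\cdot,x)$. The training set $D$ contains examples $z_{ti}=(x_{ti},y_{ti})$ for $t\le T$ and $i\le n_t$. In probabilistic statements they are independent, but need not be identically distributed. Write

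$$n=\min_t n_t,\qquad N=\sum_t n_t,\qquad \|r\|_t^2=\frac1{n_t}\sum_i r(z_{ti})^2 .$$

A dictionary is a vector $\Phi=(\Phi_1,\dots,\Phi_d)^\top$ of unit-norm functions in $\mathcal H_K$. Given $\beta,\gamma>0$, EMTL minimizes

$$J_D=\frac1T\sum_{t=1}^T\big\|y-f-C_t^\top\Phi\big\|_t^2+\gamma\sum_{t=1}^T\|C_t\|_1+\beta\|f\|^2 \tag{2}$$

over $f=C_0^\top\Phi$ and $C_1,\dots,C_T\in\mathbb R^d$. The norm on $f$ is the RKHS norm, as required by the proof in [1]. By strict convexity, the shared function $f_D$ is unique. We distinguish two settings.

*Recomputed dictionary.* As in [1], $\Phi$ is the concatenation of blocks $\Phi^{(1)},\dots,\Phi^{(T)}$. Block $s$ consists of orthonormal eigenfunctions of $n_s^{-1}\sum_iK_{x_{si}}\otimes K_{x_{si}}$ for all nonzero eigenvalues. Ties are resolved by any measurable rule that uses task $s$ only. The dictionary spans all the $K_{x_{ti}}$, so by the representer theorem $f$ may range over $\mathcal H_K$.

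*Fixed dictionary.* Here $\Phi$ is deterministic. This covers eigenfunctions computed from a separate unlabeled sample. It also covers the unmodified algorithm conditionally on its inputs, since eigenfunctions do not depend on labels.

For deterministic $f$, define

$$\hat R(f)=\frac1T\sum_t\|y-f\|_t^2,\qquad R(f)=\mathbb E\hat R(f),\qquad \Gamma(f)=R(f)-\hat R(f).$$

The generalization error of the shared function is $\Gamma(f_D)$.

### B. Assumptions

Throughout, $K(x,x)\le\kappa^2$, $|y|\le\Lambda_Y$, and $\|f_D\|\le\Lambda_0$. Comparing (2) with its value at zero shows that $\Lambda_0=\Lambda_Y/\sqrt\beta$ is always admissible. We fix one of the following conditions, with positive constants. It is assumed to hold for some minimizer of (2) on each training set under consideration.

**(A1)** $\|\Phi(x)\|_2\le\Lambda_\Phi$ for all $x$, and $\|C_t\|_2\le\Lambda_C$ for $0\le t\le T$. Set $M=\Lambda_Y+2\Lambda_C\Lambda_\Phi$.

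**(A2)** $\|C_t\|_1\le\Lambda_1$ for $1\le t\le T$. Set $M=\Lambda_Y+\kappa(\Lambda_0+\Lambda_1)$.

Condition (A1) is the hypothesis of [1]. We also allow (A2) because $\Lambda_\Phi$ grows like $\sqrt T$ when the tasks span the same space. Comparing $C_t$ with zero shows that (A2) always holds with $\Lambda_1=(\Lambda_Y+\kappa\Lambda_0)^2/(\gamma T)$.

For a fixed dictionary, let $\mathcal F\subset\operatorname{span}\Phi$ and $\mathcal C\subset\mathbb R^d$ be the compact convex sets of shared functions and task coefficients permitted by these bounds. Restricting (2) to these sets does not change $f_D$.

Put $B=M-\Lambda_Y$. For $f\in\mathcal F$ and $c\in\mathcal C$, we have $f(x)+c^\top\Phi(x)=\langle w,\varphi(x)\rangle$ with $\|w\|\le B$ and $\|\varphi(x)\|\le1$. Here $\varphi(x)=\Phi(x)/\Lambda_\Phi$ under (A1), and $\varphi(x)=K_x/\kappa$ under (A2). Setting

$$\psi(z)=M^{-1/2}\big(\sqrt B\,\varphi(x),\,y/\sqrt{\Lambda_Y}\big),\qquad v=M^{1/2}\big(-w/\sqrt B,\,\sqrt{\Lambda_Y}\big)$$

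gives the Hilbert space representation

$$y-f(x)-c^\top\Phi(x)=\langle v,\psi(z)\rangle,\qquad \|v\|\le M,\quad\|\psi(z)\|\le1. \tag{3}$$

### C. Eliminating the Task-Specific Coefficients

We recall two standard facts. The first describes the Moreau envelope [20].

*Lemma 1:* Let $\Omega$ be convex on a convex set $\mathcal C$, let $A$ be a matrix, and suppose that $V(b)=\min_{c\in\mathcal C}\{\|b-Ac\|_2^2+\Omega(c)\}$ is attained for every $b$. Then the optimal residual $r(b)=b-A\hat c$ is unique, and

$$\|r(b')-r(b)\|_2\le\|b'-b\|_2,$$

$$0\le V(b')-V(b)-2\langle r(b),b'-b\rangle\le\|b'-b\|_2^2 .$$

*Proof:* Optimality of $\hat c$ gives

$$\Omega(c)\ge\Omega(\hat c)+2\langle r,A(c-\hat c)\rangle,\qquad c\in\mathcal C. \tag{4}$$

Adding the instances for $b$ and $b'$ yields $\|r-r'\|_2^2\le\langle r-r',b-b'\rangle$. This proves uniqueness and the first inequality. The lower bound on $V(b')$ follows from (4) and $\|r'\|_2^2\ge\|r\|_2^2+2\langle r,r'-r\rangle$. The upper bound follows by using $\hat c$ in the problem for $b'$. ■

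*Lemma 2:* For $k=1,2$, let $f_k$ minimize $\beta\|f\|^2+G_k(f)$ on the same closed convex set, where $G_k$ is convex and differentiable. Then $2\beta\|f_1-f_2\|\le\|\nabla G_1(f_1)-\nabla G_2(f_1)\|$.

*Proof:* The two optimality conditions give $2\beta\|f_1-f_2\|^2\le\langle\nabla G_2(f_2)-\nabla G_1(f_1),f_1-f_2\rangle$. By monotonicity of $\nabla G_2$, we may replace $\nabla G_2(f_2)$ with $\nabla G_2(f_1)$. ■

Now define

$$F_t(f)=\min_c\big\{\|y-f-c^\top\Phi\|_t^2+\gamma T\|c\|_1\big\}.$$

The minimum is over $\mathcal C$ for a fixed dictionary and over $\mathbb R^d$ for a recomputed one. Then $f_D$ minimizes $\beta\|f\|^2+T^{-1}\sum_tF_t(f)$ over $\mathcal F$ or $\mathcal H_K$, respectively. By Lemma 1, $F_t$ is convex and

$$\nabla F_t(f)=-2g_t(f),\qquad g_t(f)=\frac1{n_t}\sum_ir_{ti}K_{x_{ti}}, \tag{5}$$

where the $r_{ti}$ are the optimal residuals of task $t$ at $f$.

## IV. Theoretical Analysis

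### A. Uniform Argument Stability

*Definition 1 (Uniform Argument Stability [3]):* An algorithm is $\alpha$-uniformly argument stable if $\|f_D-f_{D'}\|\le\alpha$ whenever $D$ and $D'$ differ in one example.

*Theorem 1:* Let $D$ and $D'$ differ in one example of task $s$ and use the same dictionary. Then

$$\|f_D-f_{D'}\|\le\frac M{\sqrt{n_s}}\min\left\{\frac{2\kappa}{\beta T},\ \frac1{\sqrt{2\beta T}}\right\}. \tag{6}$$

We first bound the sensitivity of the gradient (5).

*Lemma 3:* For a fixed dictionary and $f\in\mathcal F$, replacing one example of task $s$ changes $g_s(f)$ by at most $2\kappa M/\sqrt{n_s}$.

*Proof:* Let $z=z_{si}$ be replaced by $z'$. Let $r$ and $r'$ be the residual functions of the two optimal coefficient vectors. By (3), both are bounded by $M$. Adding the two instances of (4) gives

$$U^2:=\sum_{j\ne i}\big(r(z_{sj})-r'(z_{sj})\big)^2+r(z)^2+r'(z')^2\le r(z)r'(z)+r'(z')r(z').$$

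The right side is at most $M(|r(z)|+|r'(z')|)\le\sqrt2MU$, so $U\le\sqrt2M$. By (5) and Cauchy–Schwarz, the change in $g_s(f)$ is at most $\kappa U\sqrt{n_s+1}/n_s\le2\kappa M/\sqrt{n_s}$. ■

*Proof of Theorem 1:* Only $F_s$ changes, so Lemmas 2 and 3 give the first bound.

For the second, let $r$ and $r'$ be the residual functions of task $s$ at the two joint minimizers. Moving from the first minimizer to the second increases $J_D$ by at least the quadratic part of the change, and hence by at least

$$\beta\|f_D-f_{D'}\|^2+\frac{(r'(z)-r(z))^2}{Tn_s}.$$

Add the corresponding inequality for $J_{D'}$. The penalties and the common examples cancel, leaving

$$2\beta Tn_s\|f_D-f_{D'}\|^2\le2r(z)\big(r'(z)-r(z)\big)+2r'(z')\big(r(z')-r'(z')\big).$$

Since $2a(b-a)\le b^2/2$, the right side is at most $M^2$. ■

For fixed constants, (6) improves the order of (1) by a factor of $\sqrt T$. It also accounts for the response of every $C_t$ to the replacement, whereas the proof in [1] keeps these coefficients unchanged.

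### B. Martingale Stability and the Rate 1/(nT)

The concentration argument in [3] uses stability through the martingale increments of the output. We measure these increments directly. For a Hilbert-valued variable, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

*Definition 2 (Martingale Argument Stability):* List the examples as $z_1,\dots,z_N$. Let $D^k$ be $D$ with $z_k$ replaced by an independent copy, and set

$$\alpha_{\rm m}^2=\frac1N\sum_{k=1}^N\mathbb E\big\|\mathbb E[f_D-f_{D^k}\mid z_1,\dots,z_k]\big\|^2 .$$

Clearly $\alpha_{\rm m}\le\alpha$, and orthogonality of martingale increments gives $\operatorname{Var}f_D=N\alpha_{\rm m}^2$. For equal task sizes, (1) therefore bounds the variance only by a constant, and (6) bounds it by $O(1/T)$.

*Theorem 2:* Fix the dictionary, and let $\bar f$ minimize $\beta\|f\|^2+T^{-1}\sum_t\mathbb EF_t(f)$ over $\mathcal F$. Then

$$\alpha_{\rm m}\le\frac{8\kappa M}{\beta nT},\qquad \mathbb E\|f_D-\bar f\|^2\le\frac{64\kappa^2M^2}{\beta^2nT}. \tag{7}$$

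For every $L>0$, with probability at least $1-3e^{-L}$,

$$\|f_D-\bar f\|\le\frac{18\kappa M}{\beta}\sqrt{\frac L{nT}}\left(1+\sqrt{\frac LT}\right). \tag{8}$$

The key step is the following inequality. It shows that fitted residuals satisfy, up to a constant, the variance bound of independent variables bounded by $M$.

*Lemma 4 (Variance of Weighted Residuals):* Let $\Omega$ be continuous and convex on a compact convex set $\mathcal C\subset\mathbb R^d$. Let $\rho(c,z)$ be affine in $c$. Suppose that $\rho(c,z)=\langle v(c),\psi(z)\rangle$ in some Hilbert space, with $\|v(c)\|\le M$ on $\mathcal C$ and $\|\psi(z)\|\le1$. For independent $z_1,\dots,z_m$, let $\hat c$ minimize $\sum_i\rho(c,z_i)^2+\Omega(c)$ over $\mathcal C$, and put $r_i=\rho(\hat c,z_i)$. Then every square-integrable map $u$ into a separable Hilbert space satisfies

$$\operatorname{Var}\Big(\sum_{i=1}^mr_iu(z_i)\Big)\le64M^2\sum_{i=1}^m\mathbb E\|u(z_i)\|^2. \tag{9}$$

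*Proof:* Both sides add over an orthonormal basis, so we may assume that $u$ is real-valued. Write $S=\sum_ir_iu(z_i)$.

*Step 1: reduction to random signs.* Let $z^+$ and $z^-$ be independent copies of the sample, and let $\varepsilon$ be a vector of independent uniform signs. The samples $z^\varepsilon=(z_i^{\varepsilon_i})_i$ and $z^{-\varepsilon}$ are again independent copies. Hence

$$\operatorname{Var}S=\tfrac12\mathbb E\big(S(z^\varepsilon)-S(z^{-\varepsilon})\big)^2\le2\,\mathbb E\operatorname{Var}_\varepsilon S(z^\varepsilon).$$

It suffices to prove, for fixed $z^\pm$, that

$$\operatorname{Var}_\varepsilon S(z^\varepsilon)\le16M^2\sigma^2,\qquad\sigma^2=\sum_i\big(u(z_i^+)^2+u(z_i^-)^2\big). \tag{10}$$

The case $\sigma=0$ is trivial. Otherwise, rescale $\rho$, $\Omega$, and $u$ so that $M=\sigma=1$. From now on, only $\varepsilon$ is random.

Let $\partial_iG=\frac12(G|_{\varepsilon_i=+}-G|_{\varepsilon_i=-})$, and let $\mathbb E_i$ denote expectation given $\varepsilon_1,\dots,\varepsilon_i$. For a sequence $(a_i)$ of scalar or Hilbert-valued functions of $\varepsilon$, define the seminorm

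$$\mathcal N(a_i)=\Big(\sum_i\mathbb E\|\mathbb E_{i-1}a_i\|^2\Big)^{1/2}.$$

Since $\mathbb E_iG-\mathbb E_{i-1}G=\varepsilon_i\mathbb E_{i-1}\partial_iG$, we have

$$\mathcal N(\partial_iG)=\sqrt{\operatorname{Var}G}. \tag{11}$$

*Step 2: increments of the optimal value.* Choose a minimizer for each $\varepsilon$, and let $V(\varepsilon)$ be the optimal value. In the Hilbert tensor product, put

$$W=v(\hat c)\otimes v(\hat c),\qquad \zeta_i^\pm=\psi(z_i^\pm)\otimes\psi(z_i^\pm).$$

Fix all signs except the $i$th. Let $c_\pm$ and $V_\pm$ be the two minimizers and values, and put $\ell_\pm(c)=\rho(c,z_i^\pm)^2$. Using each minimizer in the other problem gives

$$\ell_+(c_+)-\ell_-(c_+)\le V_+-V_-\le\ell_+(c_-)-\ell_-(c_-).$$

Subtract $\ell_+(c_+)-\ell_-(c_-)=2\partial_i(r_i^2)$ and divide by two. This yields

$$-\langle\partial_iW,\zeta_i^-\rangle\le\partial_iV-\partial_i(r_i^2)\le-\langle\partial_iW,\zeta_i^+\rangle .$$

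The tensors $\zeta_i^\pm$ are deterministic and have norm at most one. We may therefore apply $\mathbb E_{i-1}$ before taking absolute values, and obtain

$$\big|\mathbb E_{i-1}[\partial_iV-\partial_i(r_i^2)]\big|\le\|\mathbb E_{i-1}\partial_iW\|.$$

By (11) and $\|W\|\le1$,

$$\mathcal N\big(\partial_iV-\partial_i(r_i^2)\big)\le\sqrt{\operatorname{Var}W}\le1. \tag{12}$$

*Step 3: a shifted problem.* Replace $\rho(c,z)$ by $\rho(c,z)+u(z)$, and denote the new optimal value and residuals by $\tilde V$ and $\tilde r_i$. The new residual function is the inner product of $(v(c),1)$ and $(\psi(z),u(z))$. At the points $z_i^\pm$, both vectors have squared norm at most two. The tensors in Step 2 then have norm at most two, so

$$\mathcal N\big(\partial_i\tilde V-\partial_i(\tilde r_i^2)\big)\le4. \tag{13}$$

Let $\omega=\sum_iu(z_i^{\varepsilon_i})^2$. Then $\omega\le1$ and $\mathbb E\omega=1/2$. Lemma 1 gives

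$$\sum_i(\tilde r_i-r_i)^2\le\omega,\qquad 0\le\tilde V-V-2S\le1. \tag{14}$$

We have $|\tilde r_i+r_i|\le3$, and $\mathbb E(\partial_iG)^2\le\mathbb EG^2$ for every $G$. Jensen's inequality and (14) thus imply

$$\mathcal N\big(\partial_i(\tilde r_i^2-r_i^2)\big)^2\le\mathbb E\sum_i(\tilde r_i^2-r_i^2)^2\le\frac92. \tag{15}$$

*Step 4: conclusion.* By (11)–(13), (15), and the triangle inequality,

$$\sqrt{\operatorname{Var}(\tilde V-V)}\le5+3/\sqrt2.$$

A variable with values in $[0,1]$ has standard deviation at most $1/2$. Hence (14) gives $2\sqrt{\operatorname{Var}S}\le5+3/\sqrt2+1/2<8$, which proves (10). ■

*Proof of Theorem 2:* Write $g_t=g_t(\bar f)$ and $b=\kappa M/\sqrt n$. Taking expectations in the last inequality of Lemma 1 shows that $\nabla\mathbb EF_t=\mathbb E\nabla F_t$. Lemma 2, with $f_1=\bar f$, gives

$$\|f_D-\bar f\|\le\frac1{\beta T}\Big\|\sum_t(g_t-\mathbb Eg_t)\Big\|. \tag{16}$$

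The $g_t$ are independent because $\bar f$ is deterministic. By (3) and Lemma 4 with $u(z)=K_x/n_t$, each has variance at most $64b^2$. This proves the second bound in (7). The first follows from $N\alpha_{\rm m}^2\le\mathbb E\|f_D-\bar f\|^2$ and $N\ge nT$.

For (8), reveal the examples of task $t$ in order. Let $d_{ti}$ be the martingale increments of $g_t$, and let $q_{ti}$ be the conditional expectation of $\|d_{ti}\|^2$ given the first $i-1$ examples. Lemma 3 gives $\|d_{ti}\|\le2b$. Lemma 4 also applies with those $i-1$ examples held fixed, so

$$\mathbb E\Big[\sum_{j\ge i}q_{tj}\,\Big|\,z_{t1},\dots,z_{t,i-1}\Big]\le64b^2. \tag{17}$$

Put $Q_t=\sum_iq_{ti}$. We have $Q_t^k\le k!\sum_{i_1\le\dots\le i_k}q_{ti_1}\cdots q_{ti_k}$. Applying (17) successively from the last index gives $\mathbb EQ_t^k\le k!(64b^2)^k$. Hence $\mathbb E\exp(Q_t/(128b^2))\le2$. By independence and Markov's inequality,

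$$\sum_tQ_t\le\Sigma^2:=128b^2(T+L)$$

with probability at least $1-e^{-L}$.

We use the Bernstein form of Pinelis' inequality [21, Th. 3.4]. It concerns a Hilbert-valued martingale that starts at zero, has increments bounded by $a$, and has total conditional variance at most $\Sigma^2$. The norm of such a martingale exceeds $\Sigma\sqrt{2L}+2aL/3$ with probability at most $2e^{-L}$.

Concatenate the task martingales, and stop before the total conditional variance would exceed $\Sigma^2$. Applying the inequality to the stopped martingale shows that, with probability at least $1-3e^{-L}$,

$$\Big\|\sum_t(g_t-\mathbb Eg_t)\Big\|\le16b\sqrt{L(T+L)}+\tfrac43bL\le18b\big(\sqrt{TL}+L\big).$$

Substituting in (16) proves (8). ■

The function $\bar f$ depends on the task sizes, so Theorem 2 controls fluctuations and makes no claim about bias. Fluctuations are all that is needed for generalization.

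*Corollary 1:* For a fixed dictionary,

$$|\mathbb E\Gamma(f_D)|\le\mathbb E|\Gamma(f_D)-\Gamma(\bar f)|\le\frac{16\kappa^2M^2}{\beta nT}. \tag{18}$$

For $a>1$ and $1\le L\le T$, with probability at least $1-5e^{-L}$,

$$\Big(1-\frac1a\Big)R(f_D)\le\hat R(f_D)+\Big(\frac{225\kappa^2}\beta+\frac a2\Big)\frac{M^2L}{nT}. \tag{19}$$

*Proof:* For $f,f'\in\mathcal F$, take $v,v'$ from (3) with $c=0$. Then

$$(y-f(x))^2-(y-f'(x))^2=\big\langle(f'-f)\otimes(v+v'),\,K_x\otimes\psi(z)\big\rangle.$$

Consequently,

$$|\Gamma(f)-\Gamma(f')|\le2M\,\Xi\,\|f-f'\|, \tag{20}$$

where $\Xi$ is the norm of $\sum_{t,i}(Tn_t)^{-1}K_{x_{ti}}\otimes\psi(z_{ti})$ minus its mean. Independence gives $\mathbb E\Xi^2\le\kappa^2/(nT)$. Since $\mathbb E\Gamma(\bar f)=0$, (18) follows from (7) and Cauchy–Schwarz.

Put $\epsilon=\sqrt{L/(nT)}$. With probability at least $1-5e^{-L}$, the following three bounds hold:

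$$\|f_D-\bar f\|\le\frac{36\kappa M\epsilon}\beta,\qquad\Xi\le(1+\sqrt2)\kappa\epsilon,\qquad\Gamma(\bar f)\le M\epsilon\sqrt{2R(\bar f)}.$$

The first is (8), and the second is the bounded differences inequality [22]. The third follows from the lower-tail bound $\mathbb P(\sum(\mathbb EX_k-X_k)\ge x)\le\exp(-x^2/(2\sum\mathbb EX_k^2))$ for independent nonnegative variables [22]. Combining them with (20) and $\sqrt{R(\bar f)}\le\sqrt{R(f_D)}+\kappa\|f_D-\bar f\|$ gives

$$\Gamma(f_D)\le M\epsilon\sqrt{2R(f_D)}+225\kappa^2M^2\epsilon^2/\beta.$$

The first term is at most $R(f_D)/a+aM^2\epsilon^2/2$. ■

Thus the rate that [1] obtains for $C_t=0$ holds with the corrections present. Apart from the boundedness assumption, the proofs so far use only the continuity and convexity of the task penalty.

### C. Recomputed Eigenfunctions

A change in one input can rotate a whole block of eigenfunctions, and every task may use that block. However, bounded coefficients prevent the tasks from relying heavily on many blocks at once.

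*Theorem 3:* Use the recomputed dictionary. There are functions $f^{-1},\dots,f^{-T}$, with $f^{-s}$ determined by the data outside task $s$, such that for every training set

$$\sum_{s=1}^T\|f_D-f^{-s}\|\le\frac{\kappa M}\beta. \tag{21}$$

Let $D^{(s)}$ be obtained by replacing any prescribed examples of task $s$, possibly all of them, by independent copies. Then

$$\frac1T\sum_s\mathbb E\|f_D-f_{D^{(s)}}\|\le\frac{2\kappa M}{\beta T}. \tag{22}$$

With $M_0=\Lambda_Y+\kappa\Lambda_0$,

$$|\mathbb E\Gamma(f_D)|\le\frac{2\kappa^2MM_0\,(1+\sqrt{2\log T})}{\beta T\sqrt n}. \tag{23}$$

*Proof:* Define $F_t^{-s}$ and $g_t^{-s}$ as in (5), with block $s$ removed from the dictionary. Let $f^{-s}$ minimize $\beta\|f\|^2+T^{-1}\sum_{t\ne s}F_t^{-s}(f)$ over $\mathcal H_K$. This function does not depend on task $s$.

Take a minimizer of (2) that satisfies the assumption. Let $r_t$ be its residual on task $t$, and let $h_{ts}=C_{ts}^\top\Phi^{(s)}$ be the part of the $t$th correction in block $s$. The coefficients outside block $s$ solve the reduced Lasso with response $y-f_D-h_{ts}$, and its residual is $r_t$. The same reduced Lasso with response $y-f_D$ defines $g_t^{-s}(f_D)$. Lemma 1 therefore gives

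$$\|g_t(f_D)-g_t^{-s}(f_D)\|\le\kappa\|h_{ts}\|_t.$$

By Lemma 2,

$$\|f_D-f^{-s}\|\le\frac\kappa{\beta T}\Big(\|r_s\|_s+\sum_{t\ne s}\|h_{ts}\|_t\Big). \tag{24}$$

Under (A1), Cauchy–Schwarz gives

$$\sum_s\|h_{ts}\|_t\le\sum_s\|C_{ts}\|_2\Big(\frac1{n_t}\sum_i\|\Phi^{(s)}(x_{ti})\|_2^2\Big)^{1/2}\le\Lambda_C\Lambda_\Phi.$$

Under (A2), the same sum is at most $\kappa\Lambda_1$. In both cases it is at most $M-\Lambda_Y$. Comparing (2) with its value at zero gives $T^{-1}\sum_s\|r_s\|_s\le\Lambda_Y$. Summing (24) over $s$ proves (21).

The sets $D$ and $D^{(s)}$ have the same distribution and the same $f^{-s}$. Hence (22) follows from the triangle inequality.

For (23), write $\Gamma=T^{-1}\sum_s\Gamma_s$, where $\Gamma_s$ is the generalization error on task $s$. Let $\tilde f^{-s}$ be the projection of $f^{-s}$ onto the ball of radius $\Lambda_0$. It is no farther from $f_D$ than $f^{-s}$ is, and independence gives $\mathbb E\Gamma_s(\tilde f^{-s})=0$.

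On this ball, $y-f(x)$ has a representation (3) with constant $M_0$ and $\varphi(x)=K_x/\kappa$. This representation does not involve the dictionary. As in (20),

$$|\Gamma_s(f_D)-\Gamma_s(\tilde f^{-s})|\le2M_0\,\Xi_s\|f_D-f^{-s}\|,$$

where $\Xi_s$ is the norm of a centered average of $n_s$ independent tensors of norm at most $\kappa$. We have $\mathbb E\Xi_s\le\kappa/\sqrt n$. By bounded differences, $\Xi_s-\mathbb E\Xi_s$ is sub-Gaussian with variance proxy $\kappa^2/n$. Hence $\mathbb E\max_s\Xi_s\le\kappa(1+\sqrt{2\log T})/\sqrt n$. Finally, (21) gives

$$|\mathbb E\Gamma(f_D)|\le\frac{2M_0}T\cdot\frac{\kappa M}\beta\cdot\mathbb E\max_s\Xi_s,$$

which proves (23). ■

## V. Matching Examples

The examples use a linear kernel, $\kappa=\Lambda_Y=1$, and $n$ examples per task.

*Theorem 4:*

(a) Let $T\ge3$, $n\ge4$, and $\beta nT\ge1$. For a suitable $\gamma$, two training sets that differ in one label satisfy (A1) and (A2) with $M\le8$, and

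$$\|f_D-f_{D'}\|\ge\frac1{50\sqrt n}\min\left\{\frac1{\beta T},\frac1{\sqrt{\beta T}}\right\}.$$

(b) If $\beta\sqrt{nT}\ge1$, there is a problem with a fixed dictionary and $M\le3$ for which $\alpha_{\rm m}=1/(1+\beta nT)$ and $\mathbb E\Gamma(f_D)=2/(1+\beta nT)$.

(c) Let $T\ge2$, let $n\ge4$ be even, and take $\beta=1$ and $\gamma=1/(10T)$. There is a problem with a recomputed dictionary in which some pair of training sets differing in one example has $\|f_D-f_{D'}\|\ge1/40$. Every training set satisfies (A2) with $M=42$, and (A1) with $\Lambda_C=40$ and $\Lambda_\Phi=\sqrt T$.

(d) In (c), suppose also that $2n\le T\le e^{n/200}$. For a suitable common distribution of the examples, every $k$, and an absolute constant $c_0>0$,

$$\mathbb E\|f_D-f_{D^k}\|\ge\frac{c_0}T,\qquad\mathbb E\Gamma(f_D)\ge\frac{c_0\sqrt{\log T}}{T\sqrt n}.$$

Put $\theta=\gamma T/2$, and form $g_t$ from the residuals of a candidate solution as in (5). By convexity, the candidate minimizes (2) if

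$$f=\frac1{\beta T}\sum_tg_t,\qquad|\langle g_t,\Phi_j\rangle|\le\theta,\qquad\langle g_t,\Phi_j\rangle=\theta\operatorname{sign}C_{tj}\ \text{ when }C_{tj}\ne0. \tag{25}$$

We also use continuity. If the inputs and the dictionary converge, the minimizers $(f,C_1,\dots,C_T)$ stay bounded, and their limit points minimize the limiting objective. All minimizers of that objective have the same $f$ and the same residuals, hence the same $\sum_t\|C_t\|_1$. These quantities therefore converge.

### A. Fixed Dictionary

*Proof of (a):* Set $\mu=\beta T$, $\nu=\min\{1,\mu\}$, $\theta=\nu/20$, and $m=\lfloor(n-1)/3\rfloor$. Then $\nu\ge1/n$ and $n/6\le m\le n/3$. In $\mathbb R^{T+1}$, define the unit vectors

$$u=\frac{\sqrt{m\nu}\,e_1+e_2}{\sqrt{m\nu+1}},\qquad\phi_\pm=\pm\tfrac13u+\tfrac23(e_3+e_4).$$

The tasks are as follows.

- Task 1 has input $e_1$ once and each of $\sqrt\nu e_2,e_3,e_4$ exactly $m$ times. Any remaining examples are $(0,0)$.
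- Tasks 2 and 3 have all inputs equal to $\eta\phi_+$ and $\eta\phi_-$, respectively, and labels zero.
- Each task $t\ge4$ has all inputs equal to $e_{t+1}$ and labels zero.

Multiply the inputs of task 1 along $e_j$ by $1-j\eta$. For small $\eta>0$, its nonzero eigenvalues are distinct, and the dictionary is $\{e_1,\dots,e_{T+1},\phi_+,\phi_-\}$ up to signs. We solve the problem at $\eta=0$ with this dictionary.

Let $\rho\in\{0,1/20\}$. In task 1, prescribe residual $\rho$ at $e_1$, residual $-\rho/\sqrt m$ at $\sqrt\nu e_2$, and residual $3\theta n/(4m)$ at $e_3$ and $e_4$. Then

$$g_1=\frac\rho n\big(e_1-\sqrt{m\nu}\,e_2\big)+\frac{3\theta}4(e_3+e_4).$$

All coordinates of $g_1$ have absolute value at most $\theta$, and $\langle g_1,\phi_\pm\rangle=\theta$. Take $f=g_1/\mu$. The other tasks have zero corrections and zero residuals. For task 1, take the correction $h=c_+\phi_++c_-\phi_-$, where

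$$c_\pm=\frac12\Big(1\pm\frac{3\tau}{u_1}\Big),\qquad\tau=\rho\Big(1+\frac{m\nu}{n\mu}\Big).$$

Since $u_1\ge1/\sqrt7$ and $\tau\le1/15$, both coefficients are positive. Define each label as the prescribed residual plus the value of $f+h$. Then (25) holds.

The label at $\sqrt\nu e_2$ is zero. The label at $e_3$ and $e_4$ is $2/3+3\theta n/(4m)+3\theta/(4\mu)<1$. The label at $e_1$ is $\rho+\rho/(n\mu)+\tau\le1/6$, and it is the only label that depends on $\rho$.

The two shared functions differ in their second coordinate by

$$\frac{\sqrt{m\nu}}{20n\mu}\ge\frac{\sqrt\nu}{49\mu\sqrt n}.$$

Moreover, $\|f\|\le1/10$, $\sum_t\|C_t\|_1=1$, and $\|\Phi(x)\|_2^2\le3$ on the unit ball. By continuity, (a) holds for small $\eta>0$, with $\Lambda_C=\Lambda_1=2$, $\Lambda_0=1$, and $\Lambda_\Phi=\sqrt3$. ■

*Proof of (b):* In $\mathbb R^N$, let the $k$th input be $e_k$ and its label an independent uniform sign. Use the dictionary $\{e_k\}$ and $\theta=1$. By (25), all corrections vanish and $f_D=\lambda\sum_ky_ke_k$, where $\lambda=1/(1+\beta N)$. Thus $\|f_D\|\le1$, $\alpha_{\rm m}=\lambda$, and $\Gamma(f_D)=1+\lambda^2-(1-\lambda)^2=2\lambda$. ■

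### B. Recomputed Dictionary

*Proof of (c):* Here $\theta=1/20$. There are two possible examples, $(a,1)$ and $(b,1/2)$, with $a=(1,0)$ and $b=(\sin\eta,\cos\eta)$ for small $\eta>0$.

Section III-B gives $\|f_D\|\le1$ and $\|C_t\|_1\le40$. Each block is orthonormal, so $\|\Phi(x)\|_2^2\le T$. We can also choose $\|C_0\|_2\le2$: either some block is an orthonormal basis, or the dictionary consists of copies of the nearly orthogonal vectors $\pm a,\pm b$. This verifies the assumptions.

Let $p_t$ be the fraction of inputs equal to $a$ in task $t$. Call the task *balanced* if $p_t=1/2$. A balanced task has eigenfunctions $(a\pm b)/\|a\pm b\|$, with distinct eigenvalues. For any other $p_t\in(0,1)$, the eigenfunctions converge to $e_1,e_2$, up to signs, as $\eta\to0$. There are finitely many training patterns, so by continuity it suffices to obtain strict inequalities in this limit.

Call a training set *regular* if all $p_t\in[1/4,3/4]$ and at least one task is unbalanced. We claim that, for a regular set, the limiting shared function is

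$$f^{(0)}=\theta(1,1)\ \text{ if no task is balanced},\qquad f^{(1)}=\theta(1,\sqrt2-1)\ \text{ otherwise}. \tag{26}$$

Let $f=(f_1,f_2)$ be the claimed vector. Prescribe residuals $f_1/p_t$ and $f_2/(1-p_t)$ at the two inputs, so that $g_t=f$ for all $t$. The required correction $h_t$ then has first coordinate in $[3/4,1]$ and second coordinate in $[1/4,1/2]$.

In the first case of (26), write $h_t$ as a positive combination of $e_1$ and $e_2$. In the second, write it as a positive combination of $e_1$ and $(e_1+e_2)/\sqrt2$. Each dictionary element used has inner product $\theta$ with $f$, and all others have inner product at most $\theta$ in absolute value. Thus (25) proves the claim.

Take $p_1=1/2$ and $p_t=1/2+1/n$ for $t>1$. Replacing one example of task 1 by the other possible example changes the limiting output by $\theta(2-\sqrt2)>1/40$. ■

For $T=2$, the bound (1) tends to zero as $n\to\infty$, so (c) contradicts it. The derivation of [1, Eq. (22)] cancels the losses of the unchanged examples. This presupposes that the corrections take the same values on those examples in both problems, which fails here.

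The contradiction remains if $\|f\|$ is read as the empirical $L^2$ norm. With $\bar p=T^{-1}\sum_tp_t$, the same vectors $g_t$ then certify optimality after the two coordinates in (26) are divided by $\bar p$ and $1-\bar p$.

*Proof of (d):* Let each input equal $a$ with probability $p=1/2-\xi$. A task is balanced with probability

$$\pi=\binom n{n/2}2^{-n}(1-4\xi^2)^{n/2}.$$

The factor $\binom n{n/2}2^{-n}$ lies in $[(2n)^{-1/2},1]\subset[T^{-1/2},1]$. We can therefore choose $\xi>0$ with $\pi=1/T$. This choice satisfies

$$\frac{\log T}n\le-\log(1-4\xi^2)\le\frac{2\log T}n\le\frac1{100}.$$

Hence $\sqrt{\log T/(8n)}\le\xi\le1/20$. By Hoeffding's inequality, a training set is irregular with probability at most $2Te^{-2n/25}+T^{-T}\le3T^{-15}$.

Consider the event that the task containing $z_k$ is the only balanced task and that the replacement differs from $z_k$. Its probability is $\pi(1-\pi)^{T-1}/2\ge1/(2eT)$. By (26), in the limit $\eta\to0$,

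$$\mathbb E\|f_D-f_{D^k}\|\ge\frac1{40}\Big(\frac1{2eT}-6T^{-15}\Big).$$

For the second bound, the limiting generalization error is

$$\Gamma(f)=(p-\bar p)\chi(f),\qquad\chi(f)=(1-f_1)^2-(1/2-f_2)^2,$$

and $\chi(f^{(1)})-\chi(f^{(0)})<-1/40$. Let $\mathcal E$ be the event that some task is balanced. Conditioning on tasks $2,\dots,T$ and using symmetry gives

$$\mathbb E[(p-\bar p)\mathbf 1_{\mathcal E}]=\mathbb E[(p-p_1)\mathbf 1_{\mathcal E}]=-\xi\pi(1-\pi)^{T-1}.$$

Since $\mathbb E(p-\bar p)=0$ and $|\Gamma(f)|\le4$ on the unit ball, (26) yields

$$\mathbb E\Gamma(f_D)\ge\frac{\xi}{40eT}-24T^{-15}.$$

As $2n\le T$, the subtracted terms in both bounds are less than half of the leading terms. Choosing $\eta>0$ sufficiently small completes the proof. ■

## VI. Conclusion

We have determined the stability of the shared function in jointly optimized EMTL. With a fixed dictionary, its uniform argument stability has order $1/(T\sqrt n)$. Its martingale stability, variance, and expected generalization error have order $1/(nT)$. Recomputing the eigenfunctions can destroy uniform stability, but the total influence of the tasks stays bounded. The expected generalization error then has order $\sqrt{\log T}/(T\sqrt n)$, and the logarithm is necessary in the range of Theorem 4(d).

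These results concern exact minimizers and the shared function, and Theorem 3 uses all eigenfunctions with nonzero eigenvalues. It remains open whether that theorem extends to truncated eigenbases, and whether the factor $1+\sqrt{L/T}$ in (8) can be removed.
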